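# The Worst-Case Regret of Perturbed Exploration for Heavy Tail Rewards

Claude

*Autonomous unpublished manuscript*

***Abstract*— Perturbed exploration plays the action that maximizes a reward estimate plus an independent random perturbation. Gaussian Thompson sampling, Boltzmann–Gumbel exploration and APE² have this form. Their regret bounds exceed the minimax rate by a power of ln K, where K is the number of actions, and it has been argued that only a bounded perturbation can remove this factor. We determine, up to constants, the worst-case regret of a perturbation under its best horizon-free scale, that is, a scale that depends on K and is nonincreasing in the action's own count. The perturbation must be nonconstant and positive with positive probability, and its negative part must have a finite moment of order p/(p−1). The result covers rewards with a bounded pth moment, 1 < p ≤ 2, under the p-robust estimator or the sample mean, and sub-Gaussian rewards (p = 2) under the sample mean. It implies that a fixed perturbation is minimax optimal only if its right tail is polynomial, and we give the necessary and sufficient condition. For heavy-tailed rewards and the sample mean, the condition is a tail of order exactly $g^{-p}$. This yields a minimax optimal method that needs no horizon, no moment bound and no robust estimator. If the scale may use the horizon, bounded and Gaussian perturbations of the sample mean are both optimal.**

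***Index Terms*— Heavy-tailed noise, minimax optimality, multiarmed bandits (MABs), perturbed exploration, Thompson sampling.**

## I. Introduction

In a stochastic multiarmed bandit, an agent repeatedly selects one of $K$ actions and observes a noisy reward. Its regret is the expected reward lost over $T$ rounds relative to the best action. If the rewards have a bounded $p$th moment with $1<p\le2$, the smallest possible worst-case regret has order $K^{1-1/p}T^{1/p}$ [7], [9]. For sub-Gaussian rewards it has order $\sqrt{KT}$ [8]. A method that attains this order for all $K$ and $T$ is called minimax optimal.

A simple way to explore, going back to Bather [3], is to add random noise to each reward estimate and to shrink that noise as the action is played. Gaussian Thompson sampling [4], Boltzmann–Gumbel exploration [5] and APE² [2] all work this way, and none needs to know $T$. The designer has to choose the distribution of the noise. The analyses in [2], [4], [5], [6] treat many distributions, and each leaves a logarithmic factor.

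Lee and Lim [1] asked which perturbations avoid this loss. They observed that the largest of $K$ unbounded perturbations grows with $K$, and concluded that the perturbation must be bounded. Their method, MR-APE, combines a bounded perturbation with a scale that depends on $T$.

In this article, we show that for horizon-free scales the answer is the opposite. Let $U(K)$ be the typical size of the largest of $K$ perturbations. Dividing the scale by $U(K)$ removes the obstruction in [1]. An optimal action whose estimate is $z$ standard errors too low must then draw a perturbation of size $zU(K)$ to recover. Under a polynomial tail this takes about $K$ times a power of $z$ rounds, which is affordable. Under a Gaussian tail it takes about $K^{z^2}$ rounds, which is not.

Our contributions are as follows. They hold under a mild condition on the left tail (Assumption 1).

1) We give matching upper and lower bounds on the worst-case regret of a perturbation under its best nonincreasing horizon-free scale (Theorem 3). The bound is an explicit functional of the quantiles. The right tail is arbitrary, and the distribution may depend on $K$.
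2) We give a necessary and sufficient condition for a fixed perturbation to be minimax optimal with such a scale (Theorem 4).
3) We show that the plain sample mean with a Pareto perturbation is minimax optimal for heavy-tailed rewards at all horizons simultaneously (Corollary 1).
4) We show that a fixed perturbation with such a scale cannot be minimax optimal and also have subpolynomial gap-dependent regret (Corollary 2).
5) We show that boundedness is not needed when the horizon is known either (Theorem 5).

## II. Background

Let $q=p/(p-1)$. Action $a$ yields i.i.d. rewards with mean $r_a$, independently of the other actions. Let $r_\star=\max_a r_a$ and $\Delta_a=r_\star-r_a$, and let $n_a(t)$ count the plays of $a$ in the first $t$ rounds. For $T\ge K\ge2$, the regret is
$$\mathcal R_T=\sum_a\Delta_a\,\mathbb E[n_a(T)].$$

Let $\hat r_{a,n}$ be an estimate computed from the first $n$ rewards of $a$. Perturbed exploration plays every action once and then selects
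$$a_t=\arg\max_a\big\{\hat r_{a,n_a(t-1)}+\beta(n_a(t-1))\,G_{t,a}\big\}.\tag{1}$$
The $G_{t,a}$ are independent copies of a random variable $G$, and ties go to the smallest index. We call the quantity in braces the *score* of $a$. A *schedule* is a nonnegative nonincreasing sequence $\beta$. It may depend on $K$ and $G$, but not on $t$ or $T$.

### A. Perturbed Exploration Under Sub-Gaussian Noise

With the sample mean, $\beta(n)=n^{-1/2}$ and Gaussian $G$, rule (1) is Thompson sampling with a flat prior. Agrawal and Goyal [4] proved that Gaussian Thompson sampling has regret $\Theta(\sqrt{KT\ln K})$. Cesa-Bianchi *et al.* [5] obtained $O(\sqrt{KT}\ln K)$ for Gumbel $G$. Kim and Tewari [6] treated sub-Weibull and bounded perturbations. The rate $\sqrt{KT}$ has been reached by clipping the Gaussian sample at a horizon-dependent level [10], and by perturbing each action only with probability $1/K$ [11].

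For adversarial bandits, Kim and Tewari conjectured that an optimal perturbation must have a Fréchet-type tail. Sufficient conditions of this kind were proved in [12] and [13]. Those algorithms perturb importance-weighted sums of bounded losses and are not of the form (1). Theorem 4 gives a stochastic counterpart with both directions.

### B. Perturbed Exploration Under Heavy-Tailed Noise

APE² [2] uses (1) with the $p$-robust estimator. With its tuning constant set to one, this estimator is
$$\hat r_n=\frac1{n^{1/q}}\sum_{i=1}^n\psi_p\Big(\frac{X_i}{n^{1/p}}\Big),\qquad \psi_p(x)=\operatorname{sgn}(x)\ln(1+|x|+b_p|x|^p),\tag{2}$$
where $b_p=(p-1)^{p-1}p^{-p/2}(2-p)^{1-p/2}\le1$. Lee *et al.* [2] obtained $O(K^{1/q}T^{1/p}\ln K)$ for several perturbations, including Pareto and Fréchet ones. They also proved the lower bound on which the argument of [1] rests. That bound treats the scale as a constant independent of $K$.

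Robust MOSS [9] attains the minimax rate using both the horizon and the moment bound. The methods of [1] use the horizon only. Genalti and Metelli [14] determined, up to logarithms, the trade-off forced by not knowing the moment bound.

### C. The Price of a Perturbation

We study three settings. Each has a function $h$ on $[1,\infty)$ that measures the size of rare estimation errors.

- **(R)** Rewards satisfy $\mathbb E|X|^p\le1$, the estimator is (2), and $h(\lambda)=1+\ln\lambda$.
- **(M)** Rewards satisfy $\mathbb E|X|^p\le1$, the estimator is the sample mean, and $h(\lambda)=\lambda^{1/p}$.
- **(S)** Means lie in $[-1,1]$, the noise is 1-sub-Gaussian, $p=2$, the estimator is the sample mean, and $h(\lambda)=\sqrt{1+\ln\lambda}$.

Put $\theta=1$ in (R) and $\theta=2$ in (S), so that $h(\lambda)=(1+\ln\lambda)^{1/\theta}$ in both. Define
$$A_K(G,\beta)=\sup_{T\ge K}\ \sup_{\text{instances}}\frac{\mathcal R_T}{K^{1/q}T^{1/p}},\qquad A_K(G)=\inf_\beta A_K(G,\beta).$$
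We call $A_K(G)$ the *price* of $G$, and we call $G$ *minimax optimal* if $\sup_KA_K(G)<\infty$. An infinite price means that no schedule gives worst-case regret $O(T^{1/p})$, even for fixed $K$.

For $x\ge1$, let $U(x)=\inf\{g\ge0:\mathbb P(G>g)\le1/x\}$. Then
$$\mathbb P(G>U(x))\le1/x,\qquad \mathbb P(G\ge U(x))\ge1/x\ \text{ if }U(x)>0.\tag{3}$$

*Assumption 1:* $G$ is not almost surely constant, and for some $L\ge1$,
$$\mathbb P(G\ge0)\ge1/L,\qquad U(LK)>0,\qquad \|G_-\|_q\le L\,U(LK),$$
where $G_-=\max(-G,0)$.

A *fixed perturbation* is a nonconstant $G$ that does not depend on $K$ and has $\mathbb P(G>0)>0$ and $\mathbb E[G_-^q]<\infty$. It satisfies Assumption 1 for all $K\ge1$ with a single $L$. Throughout, $C$ denotes constants that depend only on $p$ and $L$.

The price is governed by two envelopes of the quantile function,
$$\overline U_K=\sup_{\lambda\ge1}\frac{U(\lambda K)}{\lambda^{1/p}},\qquad \underline U_\kappa=\inf_{\lambda\ge1}\frac{U(\lambda\kappa)}{h(\lambda)},$$
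through the functional
$$\Phi_K(G)=\inf_{\kappa\ge K}\Big[\Big(\frac\kappa K\Big)^{1/q}+\frac{\overline U_K}{\underline U_\kappa}\Big].\tag{4}$$
Division by zero gives $\infty$. Table I lists the resulting prices.

**TABLE I. Order of the price $A_K(G)$ as $K\to\infty$**

| Perturbation | (R) | (S) | (M) |
|---|---|---|---|
| Bounded | ∞ | ∞ | ∞ |
| Gaussian | ∞ | $(\ln K)^{1/2}$ | ∞ |
| Gumbel, exponential, gamma | $\ln K$ | $(\ln K)^{1/2}$ | ∞ |
| Standard log-normal | $(\ln K)^{1/2}$ | $(\ln K)^{1/4}$ | ∞ |
| Pareto or Fréchet, index $\alpha>p$ | 1 | 1 | ∞ |
| Pareto or Fréchet, index $\alpha=p$ | 1 | 1 | 1 |
| Pareto or Fréchet, index $\alpha<p$ | ∞ | ∞ | ∞ |

## III. Sub-Optimality of Perturbed Exploration

A schedule can fail by being too large or too small. We quantify both failures, using the following properties of the estimators.

*Lemma 1:*

(a) In every setting, if all rewards equal $r\in[0,1]$, then $r/2\le\hat r_n\le2r$.

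(b) In (R) and (S), $\mathbb P(\pm n^{1/q}(\hat r_n-r)\ge z)\le\exp(1-z^\theta/\theta)$ for all $z>0$, where $r$ is the mean.

(c) In every setting there is $\varepsilon=\varepsilon(p)>0$ with the following property. For each $\lambda\ge1$ there is $z\ge\varepsilon h(\lambda)$ such that, for all large $n$, some admissible reward law has mean at least $2zn^{-1/q}$ and satisfies
$$z\,\mathbb P(\mathcal E_n)\ge\varepsilon\lambda^{-1/q},\qquad \mathcal E_n=\{\hat r_m\le0\text{ for all }n\le m\le2n\}.$$

### A. Too Much Exploration

*Lemma 2:* Let $n\ge1$, $x\ge K$ and $0<\Delta\le1$ satisfy $2\Delta<(\beta(n)-\beta(2n))U(x)$. Suppose that action 1 always pays $\Delta$ and all other actions always pay 0. Then $\mathcal R_T\ge Kn\Delta/20$ at $T=3n\lceil x\rceil$.

Noiseless instances were used for lower bounds in [2] and [4]. Here we need every quantile $x\ge K$ and an arbitrary schedule.

### B. Too Little Exploration

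Draw all reward sequences in advance, and let $\mathcal X$ be the $\sigma$-field they generate. Let $\ell(y)$ count the rounds $K<t\le T$ in which every score is at most $y$. The next lemma is the odds argument of Agrawal and Goyal [4], applied to all competing actions at once.

*Lemma 3:* Let $\pi_{i,n}=\mathbb P(\hat r_{i,n}+\beta(n)G>y\mid\mathcal X)$. For every action $i$ and every nonnegative sequence $\beta$,
$$\mathbb E[\ell(y)\mid\mathcal X]\le W_i:=\sum_{n\ge1}\big(\pi_{i,n}^{-1}-1\big).$$

An underestimated optimal action is played only if its perturbation is large or if all scores are low. Lemma 3 limits the second possibility, and Lemma 1(c) then forces the quantiles of $G$ to grow.

*Theorem 1:* Let Assumption 1 hold in one of the three settings. Let $\beta$ be a schedule with $A=A_K(G,\beta)<\infty$, and put $\sigma=\limsup_n n^{1/q}\beta(n)$. Then $0<\sigma<\infty$, and for some $\kappa\in[K,CKA^q]$,
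$$\sigma\overline U_K\le CA,\qquad \sigma\underline U_\kappa\ge1/C.\tag{5}$$
Consequently, $A\ge\Phi_K(G)/C$.

For rewards with $\mathbb E|X|^p\le1$, the same conclusions hold with $h(\lambda)=(1+\ln\lambda)^{1/q}$ for every estimator that satisfies Lemma 1(a).

The proofs are in Appendices A and B.

## IV. Minimax Optimal Perturbations for Heavy-Tailed Rewards

### A. Pareto-Perturbed Sample Mean

The simplest optimal method that follows from our analysis is Algorithm 1. It stores one sum and one count per action.

**Algorithm 1: Pareto-Perturbed Sample Mean**

**Input:** $p$, $K$ and any $c>0$.

1. Play every action once.
2. In each later round, draw independent $V_a\sim\mathrm{Uniform}(0,1)$. With $\bar X_a$ the sample mean of $a$ and $n_a$ its count, play
$$\arg\max_a\Big\{\bar X_a+\frac{c}{(KV_a)^{1/p}\,n_a^{1/q}}\Big\}.$$

### B. Theoretical Analysis

*1) Gap-Independent Regret Bound:* The necessary conditions (5) are also sufficient.

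*Theorem 2:* Let Assumption 1 hold. Let $\beta(n)=\sigma n^{-1/q}$, $\kappa\ge K$ and $c=\sigma\underline U_\kappa$. Suppose that $c\ge2$ in (R) or (S), or that $c>0$ in (M). Then, for every instance and every $T\ge K$,
$$\mathcal R_T\le C\Big[(1+c^{1-p})\Big(\frac\kappa K\Big)^{1/q}+\sigma\overline U_K\Big]K^{1/q}T^{1/p}.\tag{6}$$

The proof is in Appendix C. As in the analysis of MOSS [8], underestimation of the best action is charged once, rather than once per competitor. In (M), the time that this action needs to recover can have infinite expectation. We therefore bound its truncated moments. We then use the independence of the two best actions to avoid a logarithmic factor.

*Theorem 3:* Under Assumption 1, in each of the three settings,
$$\Phi_K(G)/C\le A_K(G)\le C\,\Phi_K(G).$$

*Proof:* The lower bound is Theorem 1. For the upper bound, apply Theorem 2 with $\sigma=2/\underline U_\kappa$ for each $\kappa$ with $\underline U_\kappa>0$. □

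*Corollary 1:* If $\mathbb E|X|^p\le\nu_p$ for every action, then Algorithm 1 satisfies, for all $T\ge K$,
$$\mathcal R_T\le C\,(c+\nu_pc^{1-p})\,K^{1-1/p}T^{1/p},$$
where $C$ depends only on $p$.

The corresponding factor stated in [1] is $c^qe^{b_p\nu_p/c^p}$, for a method that knows $T$. Here the dependence on $\nu_p$ is linear. If $\nu_p$ is known, $c=\nu_p^{1/p}$ gives the optimal factor $\nu_p^{1/p}$.

*2) Characterization of Optimal Perturbations:* We write $f\asymp g$ when $f/g$ is bounded above and below by positive constants, which may depend on $G$.

*Theorem 4:* Let $G$ be a fixed perturbation.

(a) In (R) and (S), $G$ is minimax optimal if and only if there are $\gamma>0$ and $D,x_0\ge1$ such that $U(x_0)>0$ and
$$\frac{\lambda^\gamma}{D}\le\frac{U(\lambda x)}{U(x)}\le D\lambda^{1/p}\qquad\text{for all }x\ge x_0,\ \lambda\ge1.\tag{7}$$

(b) In (M), $G$ is minimax optimal if and only if $\mathbb P(G>g)\asymp g^{-p}$ as $g\to\infty$.

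(c) For rewards with $\mathbb E|X|^p\le1$, condition (7) is necessary under every estimator that satisfies Lemma 1(a).

Part (c) covers every estimator that returns $r$ on the constant sample $(r,\dots,r)$. A better robust estimator therefore cannot rescue a bounded or Gaussian perturbation.

*3) Gap-Dependent Regret Bound:* A polynomial tail has a cost on easy instances. The cost disappears if the shape of the distribution may depend on $K$.

*Corollary 2:*

(a) Let $G$ be a fixed perturbation that is minimax optimal in one of the three settings, and let $A_K(G,\beta)<\infty$. On the noiseless instance with rewards $(1,0,\dots,0)$, there is $\eta>0$ such that $\mathcal R_T\ge T^\eta$ for infinitely many $T$.

(b) In (R), let $G$ be standard exponential with probability $1/K$ and zero otherwise, and let $\beta(n)=2n^{-1/q}$. Then $A_K(G,\beta)\le C$ and
$$\mathcal R_T\le C\sum_{a:\Delta_a>0}\frac{\ln_+^q(T\Delta_a^q/K)}{\Delta_a^{q-1}}+\frac{CK}{\Delta_{\min}^{q-1}}.$$
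Here $\ln_+x=\max(1,\ln x)$, and $\Delta_{\min}$ is the smallest positive gap.

Perturbing with probability $1/K$ is the device of Jin *et al.* [11]. Part (b) attains both orders of regret stated in [1] with an unbounded perturbation and without the horizon. Theorem 4 and the corollaries are proved in Appendix D.

*4) Comparison With Horizon-Dependent Scales:* If the scale may use $T$, as in MR-APE, the upper inequality in (7) is sufficient on its own.

*Theorem 5:* In (M), let Assumption 1 hold, and suppose that $U(\lambda x)\le D\lambda^{1/p}U(x)$ for all $x\ge LK$ and $\lambda\ge1$. Given $T\ge K$, use (1) with the possibly nonmonotone scale
$$\beta(n)=\frac{(T/K)^{1/p}}{n\,U(L\max\{K,T/n\})}.\tag{8}$$
Then $\mathcal R_T\le C'K^{1/q}T^{1/p}$, where $C'$ depends only on $p$, $L$ and $D$.

This applies to bounded, Gaussian, Gumbel and log-normal perturbations alike. The factor $1/n$ in (8) parallels the deterministic bonus of Simchi-Levi *et al.* [15]. The proof is in Appendix E.

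## V. Results for Standard Perturbations

We now evaluate (4) to obtain Table I. In (M), $U(x)=o(x^{1/p})$ gives $\underline U_\kappa=0$ and hence an infinite price. A bounded $U$ gives $\underline U_\kappa=0$ in every setting.

### A. Weibull-Type Tails

Suppose that $U(x)\asymp(\ln x)^{1/k}$ for large $x$. The Gaussian law has $k=2$, and the Gumbel, exponential and gamma laws have $k=1$. For large $K$ we have $\overline U_K\asymp(\ln K)^{1/k}$.

In (R) and (S), if $k>\theta$, then $\underline U_\kappa=0$. If $k\le\theta$, considering $\lambda\le\kappa$ and $\lambda\ge\kappa$ separately gives $\underline U_\kappa\asymp(\ln\kappa)^{1/k-1/\theta}$. The second term of (4) then has order $(\ln K)^{1/\theta}$ for $\kappa\le K^2$, and the first exceeds $K^{1/q}$ for $\kappa>K^2$. Hence $A_K(G)\asymp(\ln K)^{1/\theta}$.

Thus no schedule removes the factor $\ln K$ from APE² with Gumbel noise, or the factor $\sqrt{\ln K}$ from Gaussian Thompson sampling. Rescaling improves the factor for Boltzmann–Gumbel exploration from $\ln K$ to $\sqrt{\ln K}$, and no further.

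### B. Log-Normal Tails

Here $U(x)\asymp e^{\sqrt{2\ln x}}$, so $\overline U_K\asymp U(K)$. Put $s=\sqrt{\ln\kappa}$ and write $\ln\lambda=2sd+d^2$ with $d\ge0$. In (R) and (S),
$$\underline U_\kappa\asymp U(\kappa)\inf_{d\ge0}\frac{e^{\sqrt2d}}{(1+2sd+d^2)^{1/\theta}}\asymp U(\kappa)\,s^{-1/\theta}.$$
For $K\le\kappa\le K(\ln K)^q$ we have $U(\kappa)\asymp U(K)$. For larger $\kappa$, the first term of (4) exceeds $\ln K$. Hence $A_K(G)\asymp(\ln K)^{1/(2\theta)}$.

### C. Polynomial Tails

Let $U(x)\asymp x^{1/\alpha}$. If $\alpha<p$, then $\overline U_K=\infty$. Otherwise $\overline U_K\asymp K^{1/\alpha}$. In that case $\underline U_K\asymp K^{1/\alpha}$ in (R) and (S), and also in (M) when $\alpha=p$. The price is then bounded, and it is attained up to constants by a scale of order $K^{-1/\alpha}n^{-1/q}$.

### D. Thinned Perturbations

Let $G_0$ be a fixed perturbation with quantile function $U_0$. Let $G$ equal $G_0$ with probability $1/K$ and zero otherwise. Then $U(\lambda K)=U_0(\lambda)$, so Assumption 1 holds uniformly in $K$ and $\Phi_K(G)$ does not depend on $K$. It is finite whenever $G_0$ has a finite price for some $K$. Thinning therefore makes every such perturbation minimax optimal. The Gaussian case in (S) corresponds to the minimax bound of [11].

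## VI. Conclusion

For nonincreasing horizon-free scales and perturbations satisfying Assumption 1, the functional (4) determines the best worst-case regret up to constants. A fixed perturbation is minimax optimal only if its right tail is polynomial. When that tail has index exactly $p$, the sample mean can replace the robust estimator. We have not treated sampling rules whose shape depends on the observed rewards, such as general posterior sampling, and we have not optimized the constants.

## Appendix A: Proofs of Lemmas 1 and 3

*Proof of Lemma 1:* (a) This is immediate for the sample mean. For (2), $\hat r_n=n^{1/p}\psi_p(r/n^{1/p})$, and $x/2\le\psi_p(x)\le2x$ on $[0,1]$.

(b) In (S), this follows from the sub-Gaussian tail bound. In (R), the deviation bound of [2], restated as Theorem 2 in [1], bounds each tail by $\exp(b_p\mathbb E|X|^p-z)\le e^{1-z}$.

(c) Write $\Delta=zn^{-1/q}$. For (R) and (M), take $Y\ge1$ with $Y^{1-p}\le z$. Let the reward be $-Yn^{1/p}$ with probability $\eta=1/(2nY^p)$, and $3\Delta$ otherwise. For large $n$, its $p$th moment is at most $1/2+(3\Delta)^p\le1$, and its mean is at least $3\Delta(1-\eta)-\Delta/2\ge2\Delta$.

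A negative reward occurs among the first $n$ with probability at least $1-e^{-Y^{-p}/2}\ge Y^{-p}/4$. We choose $z$ and $Y$ so that this event implies $\mathcal E_n$.

In (M), take $z=\lambda^{1/p}$ and $Y=6z$. For $n\le m\le2n$, the first $m$ rewards sum to at most $6n\Delta-Yn^{1/p}=0$. Moreover, $zY^{-p}=6^{-p}\lambda^{-1/q}$.

In (R), take $z=h(\lambda)/(9pq)$ and $Y=2(9pq)^qe^{9z}$. For $n\le m\le2n$, the sum in (2) is at most
$$6\Delta m^{1/q}-\ln(Y/2)\le9z-\ln(Y/2)\le0.$$
Moreover, $z\ge1/(9pq)\ge Y^{1-p}$, and $Y^{-p}$ is a constant multiple of $\lambda^{-1/q}$.

In (S), take $z=h(\lambda)/6$ and rewards $N(2\Delta,1)$. Let $S_m$ be the centered partial sums. Then $\mathcal E_n$ holds if
$$S_n\le-(4z+2)\sqrt n\qquad\text{and}\qquad\max_{n\le m\le2n}(S_m-S_n)\le2\sqrt n.$$
These events are independent, and the second has probability at least $3/4$ by Kolmogorov's inequality. The first has probability at least $(2\pi)^{-1/2}e^{-(4z+3)^2/2}\ge(2\pi)^{-1/2}e^{-9-16z^2}$. This is at least a constant times $\lambda^{-1/2}$, and $z\ge1/6$. □

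Part (c) also holds with $h(\lambda)=(1+\ln\lambda)^{1/q}$ for every estimator satisfying (a), when the class is $\mathbb E|X|^p\le1$. Define $z$ by $2(2z)^q=(1+\ln\lambda)/q$. Let the reward be $\eta^{-1/p}$ with probability $\eta=(2\Delta)^q$, and zero otherwise. Its mean is $2\Delta$ and its $p$th moment is 1. The first $2n$ rewards all vanish with probability tending to $(e\lambda)^{-1/q}$, and then $\mathcal E_n$ holds by (a).

*Proof of Lemma 3:* We may assume that every $\pi_{i,n}$ is positive. Condition on $\mathcal X$ and on the past before round $t$. Let $n=n_i(t-1)$, and let $Q$ be the probability that all scores other than that of $i$ are at most $y$.

The round is counted in $\ell(y)$ with probability $Q(1-\pi_{i,n})$. Action $i$ is played with probability at least $Q\pi_{i,n}$. Summing over rounds gives
$$\mathbb E[\ell(y)\mid\mathcal X]\le\mathbb E\Big[\sum_{t=K+1}^T\big(\pi_{i,n_i(t-1)}^{-1}-1\big)\mathbb I[a_t=i]\;\Big|\;\mathcal X\Big].$$
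Each count $n$ contributes at most once to the sum. □

## Appendix B: Proofs for Theorem 1

*Proof of Lemma 2:* The hypothesis implies $U(x)>0$. Let $N(t)=t-n_1(t)$. Consider a round $t>2n\lceil x\rceil$ with $N(t-1)\le(K-1)n/2$. Then $n_1(t-1)\ge2n$, and at least $(K-1)/2$ other actions have count at most $n$.

By (3), with probability at least $1/2$ the score of action 1 is at most
$$2\Delta+\beta(2n)U(x)<\beta(n)U(x).$$
Independently, one of those other actions has score at least $\beta(n)U(x)$ with probability at least $1-e^{-(K-1)/(2x)}\ge(K-1)/(4x)$. So $a_t\ne1$ with probability at least $(K-1)/(8x)$.

Let $\rho=\mathbb P(N(T)\le(K-1)n/2)$. Summing over the last $n\lceil x\rceil$ rounds gives $\mathbb EN(T)\ge\rho(K-1)n/8$. We also have $\mathbb EN(T)\ge(1-\rho)(K-1)n/2$. Hence $\mathbb EN(T)\ge(K-1)n/10\ge Kn/20$. □

*Proof of Theorem 1:* The proof uses only parts (a) and (c) of Lemma 1, so it also covers the last assertion of the theorem. The instance $(1,0,\dots,0)$ at $T=K$ shows that $A\ge1/2$.

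*Step 1: $\beta(n)\to0$.* Suppose that $\beta(n)\downarrow b>0$. Since $G$ is nonconstant and $\mathbb P(G>0)>0$, there are $0\le g_0<g_1$ with $\mathbb P(G\le g_0)>0$ and $\mathbb P(G\ge g_1)>0$.

Use the instance of Lemma 2 with $\Delta=\min\{1,b(g_1-g_0)/4\}$. For all $n$ beyond some $n_0$, we have $2\Delta+\beta(n)g_0<bg_1$. Once action 1 has been played $n_0$ times, every round is therefore suboptimal with probability at least $\mathbb P(G\le g_0)\mathbb P(G\ge g_1)$. Before that time, all but $n_0$ rounds are suboptimal. The regret is linear in $T$, which contradicts $A<\infty$.

*Step 2: the first inequality in (5).* Fix $x\ge K$. By Lemma 2, every $\Delta$ allowed there satisfies $Kn\Delta/20\le AK^{1/q}(6nx)^{1/p}$. Thus
$$\Delta\le120A(x/K)^{1/p}n^{-1/q}.$$
For large $n$ the right side is below 1, so
$$(\beta(n)-\beta(2n))U(x)\le240A(x/K)^{1/p}n^{-1/q}.$$
Sum over $n,2n,4n,\dots$ and use Step 1. This gives $\sigma U(x)\le CA(x/K)^{1/p}$ for every $x\ge K$. Since $U(LK)>0$, it follows that $\sigma<\infty$.

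*Step 3: the second inequality in (5).* Let $\kappa=C_0KA^q$. Choose $C_0=C_0(p,L)$ so large that $\kappa\ge\max(LK,32)$ and $(\varepsilon/4)(C_0/8)^{1/q}>1$. Fix $\lambda\ge1$, put $x=\lambda\kappa$, and take $z$ from Lemma 1(c). We claim that
$$\sigma U(x)\ge z/(16L^2).\tag{9}$$

Suppose not. Then there are $\sigma'>\sigma$ and $m_0$ such that $\sigma'U(x)<z/(16L^2)$ and $\beta(m)\le\sigma'm^{-1/q}$ for $m\ge m_0$. For large $n$, put $\Delta=zn^{-1/q}$ and $T=\lfloor nx/4\rfloor$. Give action 1 the law from Lemma 1(c), and let all other actions always pay $\Delta$. Their gaps are at least $\Delta$.

Apply Lemma 3 to action 2 at level $\Delta/4$. Its estimate is at least $\Delta/2$, so $\pi_{2,m}\ge1/L$ and $1-\pi_{2,m}\le\mathbb P(\beta(m)G_-\ge\Delta/4)$. Assumption 1 gives $\sigma'\|G_-\|_q\le z/(16L)$. Hence, for large $n$,
$$\mathbb E[\ell(\Delta/4)\mid\mathcal X]\le Lm_0+L\Big(\frac{4\sigma'\|G_-\|_q}{\Delta}\Big)^q\le Lm_0+\frac n{16}\le\frac n4.$$

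On $\mathcal E_n$, consider a play of action 1 made when its count lies in $[n,2n]$. Either $G_{t,1}>U(x)$, or its score is at most $\beta(n)U(x)\le\Delta/4$. In the second case the round is counted in $\ell(\Delta/4)$. Given $\mathcal X$, the expected number of such plays is therefore at most $T/x+n/4\le n/2$.

By Markov's inequality, $n_1(T)\le2n$ with conditional probability at least $1/2$. Since $T\ge nx/8\ge4n$, we get $\mathcal R_T\ge\mathbb P(\mathcal E_n)\Delta T/4$. Therefore
$$\frac{\mathcal R_T}{K^{1/q}T^{1/p}}\ge\frac{z\,\mathbb P(\mathcal E_n)}4\Big(\frac x{8K}\Big)^{1/q}\ge\frac\varepsilon4\Big(\frac{C_0}8\Big)^{1/q}A>A.$$
This contradiction proves (9).

Thus $\sigma>0$ and $\sigma\underline U_\kappa\ge\varepsilon/(16L^2)$. Together with Step 2 this proves (5), and substituting into (4) gives $\Phi_K(G)\le CA$. □

## Appendix C: Proofs for Theorem 2

For a martingale $M_t$ started at zero with increments $d_t$, the inequalities of Doob and von Bahr–Esseen [16] give
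$$\mathbb E\max_{t\le T}|M_t|^p\le2q^p\sum_{t\le T}\mathbb E|d_t|^p.\tag{10}$$
Put $\bar c=\sigma\overline U_K$, which we may assume is finite. Assumption 1 gives $\sigma\|G_-\|_q\le L^2\bar c$.

*Lemma 4:* Under the hypotheses of Theorem 2, let $u>0$ and $\Delta_i\le u/4$. Let $W_i$ be the sum in Lemma 3 at level $y=r_\star-u/2$. Then, for all $w>0$,
$$\mathbb E\min(w,W_i)\le\frac{Bw^{1/p}}u,\qquad B=C\big[(1+c^{1-p})\kappa^{1/q}+\bar c\big].\tag{11}$$

*Proof:* Note that $y\le r_i-u/4$. Put $Z_n=n^{1/q}(r_i-\hat r_{i,n})$. Call $n$ *good* if $Z_n<un^{1/q}/8$, and *bad* otherwise. The function $\min(w,\cdot)$ is subadditive, so we may treat the two kinds separately. We also use
$$\mathbb E\min(w,W)\le w^{1/p}(\mathbb EW)^{1/q}.\tag{12}$$

For good $n$, we have $\pi_{i,n}\ge1/L$ and $1-\pi_{i,n}\le\mathbb P(\beta(n)G_->u/8)$. These terms sum to at most $L(8\sigma\|G_-\|_q/u)^q$. By (12), they contribute at most $C\bar c\,w^{1/p}/u$.

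For bad $n$, let $\lambda\ge1$ satisfy $c\,h(\lambda)\ge Z_n$. Then $\sigma U(\lambda\kappa)\ge Z_n$, so $G\ge U(\lambda\kappa)$ raises the score to at least $r_i>y$. By (3),
$$\pi_{i,n}^{-1}\le\lambda\kappa.\tag{13}$$

*Settings (R) and (S).* Put $Y_n=(Z_n)_+^\theta/\theta$. Since $c\ge2$, we may take $\lambda=e^{Y_n/2}$ in (13). Lemma 1(b) gives $\mathbb E[e^{Y_n/2};Y_n\ge s]\le2e^{1-s/2}$ for $s>0$. The expected sum over bad $n$ is thus at most
$$2e\kappa\sum_{n\ge1}\exp\Big(-\frac{(un^{1/q}/8)^\theta}{2\theta}\Big)\le C\kappa u^{-q}.\tag{14}$$
Now (12) gives (11).

*Setting (M).* Let $S_n$ be the centered partial sums of action $i$. A bad $n$ has $-S_n\ge un/8$, and we may take $\lambda=\max\{1,|S_n|^p/(nc^p)\}$ in (13).

Let $M_j=\max_{n\le2^{j+1}}|S_n|$, so that $\mathbb EM_j^p\le C2^j$ by (10). The bad $n\in[2^j,2^{j+1})$ contribute at most
$$\kappa\big(2^j+(M_j/c)^p\big)I_j,\qquad I_j=\mathbb I[M_j\ge u2^j/8].\tag{15}$$

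For the first term in (15), Markov's inequality gives $\mathbb EI_j\le C2^{-j/q}/u$. Splitting the sum at $2^j=w/\kappa$ gives
$$\sum_j\min(w,\kappa2^j)\,\mathbb EI_j\le C\kappa^{1/q}w^{1/p}/u.$$

For the second term, put $v=c(w/\kappa)^{1/p}$. Then
$$\mathbb E\big[\min\{w,\kappa(M_j/c)^p\}I_j\big]\le w\min\Big\{\frac{\mathbb EM_j^p}{v^p},\frac{8^p\,\mathbb EM_j^p}{(u2^j)^p}\Big\}\le\frac{Cw2^j}{\max(v,u2^j)^p}.$$
Splitting at $2^j=v/u$, the sum over $j$ is at most $Cwv^{1-p}/u=Cc^{1-p}\kappa^{1/q}w^{1/p}/u$. □

*Proof of Theorem 2:* The first $K$ rounds cost at most $2K\le2K^{1/q}T^{1/p}$. Every later play of a suboptimal action $a$, with current count $n$, is of at least one of three types:

1) $\hat r_{a,n}>r_a+\Delta_a/4$;
2) $\beta(n)G_{t,a}>\Delta_a/4$;
3) all scores are at most $r_\star-\Delta_a/2$.

*Type 1.* In (R) and (S), summing Lemma 1(b) over $n$ bounds the expected number of these plays by $C\Delta_a^{-q}$. Actions with $\Delta_a\le(K/T)^{1/q}$ cost at most $K^{1/q}T^{1/p}$ in total. Each other action costs at most $C\Delta_a^{1-q}\le C(T/K)^{1/p}$.

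In (M), let $S_{a,n}$ be the centered partial sums of $a$. If the last play of this type occurs at count $n$, there are at most $n$ such plays, and $n\Delta_a<4S_{a,n}$. Their cost is thus at most $4\max_{t\le T}|S_{a,n_a(t)}|$. The process $S_{a,n_a(t)}$ is a martingale in the natural filtration of the rounds, so (10) bounds the expected cost by $C(\mathbb En_a(T))^{1/p}$. By concavity, the sum over $a$ is at most $CK^{1/q}T^{1/p}$.

*Type 2.* Let $m=4\bar c(T/K)^{1/p}/\Delta_a$. Actions with $m>T/K$ have $\Delta_a<4\bar c(K/T)^{1/q}$, and they cost at most $4\bar cK^{1/q}T^{1/p}$ in total. For every other action,
$$\sigma m^{-1/q}U(T/m)\le\bar c\,m^{-1/q}\Big(\frac T{Km}\Big)^{1/p}=\frac{\Delta_a}4.$$
At most $m$ plays of this type have $n\le m$. The others require $G_{t,a}>U(T/m)$, which has probability at most $m/T$ in each round. The expected cost of the action is therefore at most $2m\Delta_a=8\bar c(T/K)^{1/p}$.

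*Type 3.* Order the gaps as $0=\Delta_1\le\Delta_2\le\dots\le\Delta_K$, and write $\ell_u=\ell(r_\star-u/2)$. A play of action $k$ of this type is counted in $\ell_{\Delta_j}$ for every $j\le k$. The expected cost is thus at most
$$\sum_{j=2}^K(\Delta_j-\Delta_{j-1})\,\mathbb E\ell_{\Delta_j}.\tag{16}$$

Lemmas 3 and 4 for action 1 give $\mathbb E\ell_u\le BT^{1/p}/u$. The terms of (16) with $\Delta_j\le4\Delta_2$ therefore sum to at most $4BT^{1/p}$. They vanish if $\Delta_2=0$.

For $u>4\Delta_2$, Lemma 4 applies to both actions 1 and 2. The sums $W_1$ and $W_2$ depend on different reward sequences, so they are independent. By (11), $\mathbb P(W_i>w)\le\min\{1,Bw^{-1/q}/u\}$. Put $u_0=BT^{-1/q}$. Using $\min(1,s)^2\le s^{3/2}$ and $q\ge2$, we obtain
$$\mathbb E\ell_u\le\mathbb E\min(T,W_1,W_2)\le\int_0^T\Big(\frac{Bw^{-1/q}}u\Big)^{3/2}dw\le4T\Big(\frac{u_0}u\Big)^{3/2}.$$
The remaining terms of (16) thus sum to at most
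$$\int_0^\infty\min\{T,4T(u_0/u)^{3/2}\}\,du\le9BT^{1/p}.$$
Adding the three types proves (6). □

## Appendix D: Proofs of Theorem 4 and the Corollaries

*Proof of Theorem 4:* The quantity $\underline U_\kappa$ is nondecreasing in $\kappa$. Hence $\sup_K\Phi_K(G)<\infty$ if and only if there is $M\ge1$ such that
$$h(\mu)U(\lambda K)\le M\lambda^{1/p}U(M\mu K)\qquad\text{for all }K\ge2,\ \lambda,\mu\ge1.\tag{17}$$
By Theorem 3, condition (17) is equivalent to minimax optimality.

Assume (7). Then
$$U(\lambda K)\le D\lambda^{1/p}U(x_0K)\le D^2\lambda^{1/p}\mu^{-\gamma}U(x_0\mu K).$$
This gives (17) whenever $h(\mu)=O(\mu^\gamma)$. That always holds in (R) and (S), and it holds in (M) if $\gamma=1/p$.

Conversely, assume (17), and let $x\ge2M$ satisfy $U(x)>0$. Take $K=\lfloor x/M\rfloor$ and $\mu=1$, and replace $\lambda$ by $\lambda x/K\le2M\lambda$. This gives $U(\lambda x)\le M(2M\lambda)^{1/p}U(x)$, which is the upper inequality in (7).

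Next take $K=\lceil x\rceil$, $\lambda=1$ and a fixed $\mu$ with $h(\mu)\ge2M$. This gives $U(2M\mu x)\ge2U(x)$. Iteration yields the lower inequality in (7) with $\gamma=1/\log_2(2M\mu)$, which proves (a).

The converse used only $h(1)=1$ and $h(\mu)\to\infty$. With the last assertion of Theorem 1, it also proves (c).

In (M), use (17) with $K=2$. Taking $\mu=1$ gives $U(x)=O(x^{1/p})$. Fixing $\lambda$ with $U(2\lambda)>0$ gives $U(x)=\Omega(x^{1/p})$. Conversely, $U(x)\asymp x^{1/p}$ implies (7) with $\gamma=1/p$. Finally, $U(x)\asymp x^{1/p}$ for large $x$ is equivalent to $\mathbb P(G>g)\asymp g^{-p}$ for large $g$. This proves (b). □

*Proof of Corollary 1:* For $G=V^{-1/p}$ we have $U(x)=x^{1/p}$ for $x>1$. So Assumption 1 holds with $L=1$, and $\overline U_K=\underline U_K=K^{1/p}$ in (M).

Divide all rewards and scores by $\nu_p^{1/p}$. Apply Theorem 2 with $\kappa=K$ and with $c\nu_p^{-1/p}$ in place of $c$. After scaling back, the leading factor is $C(\nu_p^{1/p}+\nu_pc^{1-p}+c)$. Finally, $\nu_p^{1/p}\le c+\nu_pc^{1-p}$. □

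*Proof of Corollary 2:* (a) Theorem 1 gives $0<\sigma<\infty$. Hence, for some $b>0$, we have $\beta(n)-\beta(2n)\ge bn^{-1/q}$ for infinitely many $n$. Otherwise, summing over $n,2n,4n,\dots$ would give $\sigma=0$.

Theorem 4 gives $U(x)=\Omega(x^\gamma)$ for some $\gamma>0$. For these $n$, Lemma 2 therefore applies with $\Delta=1$ and with $x$ a sufficiently large constant times $n^{1/(q\gamma)}$. It gives $\mathcal R_T\ge n/10$ at a horizon $T=O(n^{1+1/(q\gamma)})$.

(b) Here $U(\lambda K)=\ln\lambda$. So Assumption 1 holds with $L=3$, and we have $\overline U_K\le1$ and $\underline U_{eK}=1$. Theorem 2 with $\kappa=eK$ gives $A_K(G,\beta)\le C$.

For the gap-dependent bound, use the three types in Appendix C. The initial play and the plays of type 1 cost at most $C\Delta_a^{1-q}$, since $\Delta_a\le2$.

For type 2, put $m=(8\ln_+(T\Delta_a^q/K)/\Delta_a)^q$. The expected number of these plays is at most
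$$m+(T/K)e^{-\Delta_am^{1/q}/8}\le m+\Delta_a^{-q}.$$

For type 3, we have $G_-=0$, so (14) gives $\mathbb E\ell_u\le CKu^{-q}$. Then (16) is at most $CK\Delta_{\min}^{1-q}$. □

## Appendix E: Proof of Theorem 5

Put $H=(T/K)^{1/p}$, $\kappa=LK$ and $x_n=L\max(K,T/n)$, and extend (8) to real $n>0$. We follow Appendix C. The bounds for the initial rounds and for type 1 do not depend on the scale.

*Type 2.* For $m\le n$, we have $1\le x_m/x_n\le n/m$. The growth condition therefore gives $\beta(n)\le D\beta(m)$. Take $m=4DH/\Delta_a$. A play of type 2 with $n>m$ requires $G_{t,a}>U(x_m)$, which has probability at most $m/T$ in each round. The expected cost is at most $2m\Delta_a=8DH$ per action.

*Type 3.* Use the notation of Lemma 4. Since $\beta(n)\le H/(nU(\kappa))$, the good $n$ contribute at most
$$L\sum_n\mathbb P\Big(\frac{HG_-}{nU(\kappa)}>\frac u8\Big)\le\frac{8L^2H}u$$
to $W_i$. This deterministic term adds at most $8L^2KH$ to (16).

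Now let $n$ be bad with $|S_n|\le H$, and put $\lambda=\max\{1,D^p|S_n|^p/n\}$. We claim that
$$U(\lambda\kappa)\ge|S_n|U(x_n)/H.$$
If $\lambda\kappa\ge x_n$, this follows from the monotonicity of $U$. Otherwise $x_n=LT/n$, and the growth condition gives
$$U(x_n)\le DH(n\lambda)^{-1/p}U(\lambda\kappa)\le HU(\lambda\kappa)/|S_n|.$$
Thus $G\ge U(\lambda\kappa)$ raises the score to at least $r_i$, and (13) holds. So (15), with $c=1/D$, bounds every dyadic block whose bad indices all have $|S_n|\le H$.

In any other block, $I_j=1$ and $M_j>H$. The expression (15) is then at least $\kappa H^p\ge T$, so it still bounds the block after truncation at any $w\le T$.

The sum over bad indices therefore satisfies (11) for $w\le T$, with $B=C'K^{1/q}$. Only such $w$ are used in bounding (16), so this part costs at most $13BT^{1/p}$. Since $KH=K^{1/q}T^{1/p}$, the theorem follows. □
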